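\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Quarter-Period Sign Rule for Lyapunov Solutions and Covariances under Irregular Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The entrywise nonnegativity of Lyapunov solutions for Hurwitz companion
matrices can be read as a sign rule for equally spaced samples of a
trajectory. We prove a sign rule for irregularly spaced samples. Let $L$
be a real operator within distance $\omega$ of a multiple of the
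identity. Sample a trajectory $e^{\tau L}b$ with consecutive gaps at most
$\pi/(2\omega)$, taking no more samples than the dimension it spans. We
show that the inverse Gram matrix of the samples has checkerboard signs,
and that the constant $\pi/2$ is optimal. We also show that if two such
grids differ by at most $\delta$ at each node, the spans of their samples
differ by an angle of at most $\omega\delta$, however numerous or
clustered the samples are. The two facts are proved together, by a
Perron--Frobenius comparison and a continuation argument. As a
consequence, every Hurwitz companion matrix has a family of
sampled-output realizations whose Lyapunov solutions are completely
positive for all positive semidefinite forcing terms. For a real
band-limited stationary process with any infinitely supported spectral
measure, and for gaps of at most half the Nyquist interval, it follows
that optimal interpolation weights alternate in sign, that interpolation
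errors are monotone in the gaps, and that the log-determinant of the
covariance is concave in the sampling times.
\end{abstract}

\section{Introduction}

Gram matrices of trajectories appear throughout control and estimation,
as Gramians, as covariances of sampled signals, and as inverses of
quadratic Lyapunov functions. They are positive semidefinite by
construction, but little can usually be said about the signs of their
entries or of the entries of their inverses. An exception was found
recently. Let $C\in\R^{n\times n}$ be a Hurwitz companion matrix, so that
$\dot z=Cz$ is the state equation of a stable scalar differential
equation in the coordinates $z=(y,\dot y,\dots,y^{(n-1)})^\top$. Then,
for $A=C$, the solution of
\begin{equation}\label{eq:lyap}
  A^\top X+XA=-R
\end{equation}
is entrywise nonnegative for every $R\succeq0$. This statement, a
conjecture attributed to Fortuna, was proved for real spectra in
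\cite{Ferrante-real}, and in general by Ferrante \cite{Ferrante-duality}
and by Wang, Colaneri and Chen \cite{WCC}. Ferrante asks whether other
structured realizations behave in the same way \cite{Ferrante-real}. He
shows that the property is inherited under entrywise nonnegative changes
of basis, and that these do not account for all examples
\cite{Ferrante-duality}.

Our starting point is that the companion theorem is a statement about
sampling. Up to alternating signs, $X^{-1}$ is the Gram matrix of vectors
$b,Mb,\dots,M^{n-1}b$, where $M$ turns no vector through more than a
right angle (see Section~\ref{sec:aux}). These are \emph{equally spaced}
samples of a trajectory, and the proofs in
\cite{Ferrante-duality,WCC} use the polynomial algebra that comes with
equal spacing. We ask whether the sign rule survives when the sampling
times are arbitrary and that algebra is lost.

We show that it does, for every linear system, stable or not, under a
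bound on the gaps that does not depend on the number of samples. Let
$x(\tau)=e^{\tau L}b$, where $L$ is real and $\|L-\sigma I\|\le\omega$
for some real $\sigma$. Consider grids $t_1<\dots<t_m$, with $m$ at most
the dimension spanned by the trajectory, such that
\begin{equation}\label{eq:gap}
  t_{j+1}-t_j\le\frac{\pi}{2\omega},\qquad j=1,\dots,m-1.
\end{equation}
The right-hand side is a quarter of the period associated with $\omega$.
Our main result, Theorem~\ref{thm:main}, says that the Gram matrix $G(t)$
of the samples and their span $E(t)$ satisfy
\begin{equation}\label{eq:intro-main}
  (-1)^{i+j}\,[G(t)^{-1}]_{ij}\ge0,
  \qquad
  \theta\bigl(E(s),E(t)\bigr)\le\omega\max_j|s_j-t_j|
\end{equation}
for all such grids $s$ and $t$, where $\theta$ is the largest principal
angle. The constant in \eqref{eq:gap} is optimal for the first
inequality, and the factor $\omega$ is optimal in the second. The second
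inequality involves no condition number, although $G(t)$ may be
arbitrarily close to singular. Each inequality is needed to prove the
other: sign patterns bound the speed at which $E(t)$ moves, and the bound
on the speed prevents the relevant minors from changing sign.

For Lyapunov equations, the theorem shows that the derivatives of $y$ may
be replaced, as state variables, by the signed samples
$y(\tau+t_1),-y(\tau+t_2),\dots$, provided that the gaps are below an
explicit threshold determined by the spectrum of $C$. In these
coordinates the solution of \eqref{eq:lyap} is completely positive for
every $R\succeq0$ (Theorem~\ref{thm:lyap}). For estimation, the theorem
applies to all real stationary processes with spectrum in
$[-\omega,\omega]$, for which \eqref{eq:gap} is half the Nyquist
interval. It gives alternation of the optimal weights, a bound on the
effect of timing jitter, and concavity of the maximum-entropy sampling
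problem under the constraint \eqref{eq:gap} (Section~\ref{sec:interp}).

Checkerboard inverses are classical for totally positive kernels
\cite{Karlin}. That theory also contains comparison theorems for
approximation errors \cite{Smith} and inequalities between products of
minors \cite{Skandera}, of which Theorem~\ref{thm:design} gives
analogues. It does not cover our setting: by Schoenberg's
characterization \cite{Schoenberg}, no nonconstant band-limited
covariance is totally positive. The second inequality in
\eqref{eq:intro-main} is in the spirit of Kadec's theorem \cite{Kadec},
which concerns a flat spectrum and perturbations of the Nyquist grid.
Spans of clustered samples are studied in \cite{BDGY,BU}, either
asymptotically or with constants that depend on the size of the cluster.
To our knowledge, \eqref{eq:intro-main} is new for irregular grids, even
for the sinc covariance.

Section~\ref{sec:aux} contains three lemmas of linear algebra.
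Section~\ref{sec:connection} relates signs of minors to angles between
subspaces, and Section~\ref{sec:main} proves the main theorem. The
Lyapunov realizations are constructed in Section~\ref{sec:lyap}.
Section~\ref{sec:interp} treats estimation and sampling design, and
Section~\ref{sec:conclusions} lists what remains open.

{\bf Notation.}
We write $X\ge0$ for entrywise nonnegativity and $X\succeq0$
($X\succ0$) for positive semidefiniteness (definiteness). The canonical
vectors are $\eps_j$, the spectral radius is $\varrho(\cdot)$, and
$\|\cdot\|$ is the Hilbert space or operator norm. The symbol $^\top$
also denotes the adjoint between real Hilbert spaces. We set
$J:=\diag(1,-1,1,\dots)$. A square matrix $K$ is \emph{checkerboard} if
$JKJ\ge0$, and a vector $c$ \emph{alternates} if $Jc\ge0$ or $Jc\le0$.
Statements about signs always allow the value zero. A matrix is
\emph{completely positive} if it equals $BB^\top$ with $B\ge0$. A
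symmetric matrix $Q$ is \emph{copositive} if $v^\top Qv\ge0$ for all
$v\ge0$. For subspaces $E,F$ of equal finite dimension, the largest
principal angle $\theta(E,F)$ is the largest angle that a unit vector of
$E$ makes with $F$.

\section{Auxiliary results}\label{sec:aux}

The first lemma obtains all the signs of an inverse Gram matrix from the
contiguous minors that lie next to the diagonal. Its proof is the
Levinson recursion, in the form that does not require stationarity (see,
e.g., \cite{LevAri}).

\begin{lemma}\label{lem:levinson}
Let $x_1,\dots,x_m$ be vectors of a real Hilbert space such that each of
the families $x_1,\dots,x_{m-1}$ and $x_2,\dots,x_m$ is linearly
independent. Suppose that
\begin{equation}\label{eq:adjacent}
  \Delta_{pq}:=\det\bigl[\langle x_i,x_{j+1}\rangle\bigr]_{i,j=p}^{q-1}\ge0,
  \qquad 1\le p<q\le m.
\end{equation}
If $x_1,\dots,x_m$ are independent, their Gram matrix $G$ satisfies
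$JG^{-1}J=BB^\top$ with $B\ge0$ upper triangular. If they are dependent,
the coefficients of the linear relation among them alternate.
\end{lemma}

\begin{proof}
For $p\le q$, let $f_{pq}$ be $x_q$ minus its orthogonal projection on
the span of $x_p,\dots,x_{q-1}$. Let $g_{pq}$ be $x_p$ minus its
projection on the span of $x_{p+1},\dots,x_q$. We claim that, for
$p\le j\le q$, the coefficient of $x_j$ has sign $(-1)^{q-j}$ in $f_{pq}$
and sign $(-1)^{j-p}$ in $g_{pq}$.

The claim is trivial for $p=q$. Let $p<q$, and put $f:=f_{p+1,q}$ and
$g:=g_{p,q-1}$. Both are nonzero and orthogonal to
$x_{p+1},\dots,x_{q-1}$, so that
\begin{equation}\label{eq:levinson}
  f_{pq}=f-\frac{\langle f,g\rangle}{\|g\|^2}\,g,
  \qquad
  g_{pq}=g-\frac{\langle f,g\rangle}{\|f\|^2}\,f.
\end{equation}
The determinant $\Delta_{pq}$ does not change if $x_p$ is replaced by $g$
in the first row and $x_q$ by $f$ in the last column. Expanding along the
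first row gives
\[
  \Delta_{pq}=(-1)^{q-p-1}\langle f,g\rangle
  \det\bigl[\langle x_i,x_j\rangle\bigr]_{i,j=p+1}^{q-1},
\]
where an empty determinant equals $1$. Hence $-\langle f,g\rangle$ has
sign $(-1)^{q-p}$, and the claim follows from \eqref{eq:levinson} by
induction on $q-p$.

In the dependent case, $f_{1m}=0$ is the relation, which is unique up to
a factor. In the independent case, let $F$ be the upper triangular matrix
whose $q$-th column lists the coefficients of $f_{1q}/\|f_{1q}\|$. These
vectors are orthonormal, so $F^\top GF=I$ and $G^{-1}=FF^\top$. By the
claim, $B:=JFJ\ge0$.
\end{proof}

Lemma~\ref{lem:levinson} already yields the companion theorem. Let $X$
solve \eqref{eq:lyap} with $A=C$ and $R\succ0$, and set $P:=X^{-1}$ and
$M:=-P^{1/2}C^\top P^{-1/2}$. Then $M+M^\top\succeq0$. The vectors
\[
  x_j:=M^{j-1}P^{1/2}\eps_1=(-1)^{j-1}P^{1/2}\eps_j,\qquad j=1,\dots,n,
\]
have Gram matrix $JPJ$. With $U:=[x_p\ \cdots\ x_{q-1}]$ we have
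$\Delta_{pq}=\det(U^\top MU)$. This is nonnegative, since $U^\top MU$ is
real and has its eigenvalues in the closed right half-plane. Thus
$X=BB^\top\ge0$, and the case $R\succeq0$ follows by a limit. A
nonnegative factorization is also implicit in the recursion of
\cite[Section~3]{WCC}.

This verification of \eqref{eq:adjacent} works because one known operator
maps each sample to the next. On an irregular grid, each sample has to be
advanced by a different amount. The next lemma compares such unequal
motions with the motion at a common speed. For an injective linear map
$U$ from $\R^m$ to a real Hilbert space $\Hs$, we write
$U^+:=(U^\top U)^{-1}U^\top$.

\begin{lemma}\label{lem:perron}
Let $U,Y:\R^m\to\Hs$ be linear, with $U$ injective. Suppose that
$K:=(U^\top U)^{-1}$ and $W:=Y^\top Y$ are both checkerboard. Then, for
every $v\in\R^m$ and $V:=\diag(v)$,
\[
  \|YVU^+\|\le\|v\|_\infty\,\|YU^+\|.
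\]
\end{lemma}

\begin{proof}
Since $U^+(U^+)^\top=K$, we have
\[
  \|YVU^+\|^2=\varrho(YVKVY^\top)=\varrho(VWVK),
\]
and in particular $\|YU^+\|^2=\varrho(WK)$. The absolute values of the
entries of $VWVK$ are bounded by the entries of
\[
  \|v\|_\infty^2\,(JWJ)(JKJ)=\|v\|_\infty^2\,JWKJ.
\]
If a matrix is dominated entrywise in absolute value by a nonnegative
one, its spectral radius is not larger \cite[Section~8.1]{HJ}. Hence
$\varrho(VWVK)\le\|v\|_\infty^2\,\varrho(WK)$.
\end{proof}

The last lemma is standard. It converts a bound on speed into a bound on
angles.

\begin{lemma}\label{lem:transport}
Let $U(\lambda):\R^m\to\Hs$, $0\le\lambda\le1$, be a continuously
differentiable family of injective maps such that
$\|(I-UU^+)\,U'\,U^+\|\le\gamma$ for all $\lambda$. Then the largest
principal angle between the ranges of $U(0)$ and $U(1)$ is at most
$\gamma$.
\end{lemma}

\begin{proof}
Let $U(0)c_0$ be a unit vector. Solve $c'=-U^+U'c$ with $c(0)=c_0$, and
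put $u:=Uc$. Then
\[
  u'=(I-UU^+)U'c=(I-UU^+)U'U^+u .
\]
Thus $u'\perp u$, so $u$ stays on the unit sphere, and $\|u'\|\le\gamma$.
The curve $u$ has length at most $\gamma$ and ends in the range of
$U(1)$.
\end{proof}

\section{A connection between signs of minors and angles of subspaces}
\label{sec:connection}

Let $L$ be a bounded operator on a real Hilbert space $\Hs$, let
$0\ne b\in\Hs$, and assume that
\begin{equation}\label{eq:omega}
  \|L-\sigma I\|\le\omega
  \qquad\text{for some }\sigma\in\R\text{ and }\omega>0.
\end{equation}
Put $x(\tau):=e^{\tau L}b$. Let $d\le\infty$ be the dimension of the span
of $b,Lb,L^2b,\dots$, which is also the dimension spanned by the
trajectory.

A \emph{grid} of length $m$ is a vector $t\in\R^m$ with
$t_1<\dots<t_m$, and its \emph{gaps} are the numbers $t_{j+1}-t_j$. For
grids $s,t$ of equal length we define
\[
  G(s,t):=\bigl[\langle x(s_i),x(t_j)\rangle\bigr]_{i,j=1}^m,
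  \qquad G(t):=G(t,t).
\]
The span of $x(t_1),\dots,x(t_m)$ is denoted by $E(t)$. If $G(s)$ and
$G(t)$ are nonsingular and $\theta_1,\dots,\theta_m$ are the principal
angles between $E(s)$ and $E(t)$, passing to orthonormal bases gives
\begin{equation}\label{eq:cosines}
  |\det G(s,t)|=\sqrt{\det G(s)\det G(t)}\ \prod_{i=1}^m\cos\theta_i .
\end{equation}

Given a grid $t$ with $G(t)$ nonsingular, we write $x_j:=x(t_j)$,
$\dot x_j:=Lx_j$, $Uc:=\sum_jc_jx_j$ and $K:=G(t)^{-1}$. The orthogonal
projection on $E(t)$ is $\Pi:=UU^+$, and $\Pi^\perp:=I-\Pi$. The vectors
$u_i:=UK\eps_i$ form the basis of $E(t)$ dual to $x_1,\dots,x_m$, and
$\langle u_i,u_j\rangle=K_{ij}$. We also define
\[
  W_{ij}:=\langle\Pi^\perp\dot x_i,\Pi^\perp\dot x_j\rangle,
  \qquad
  \Lambda_{ij}:=\langle u_i,\dot x_j\rangle,
  \qquad
  r_i(t):=K_{ii}^{-1/2}.
\]
The vector $u_i/K_{ii}$ is $x_i$ minus its projection on the span of the
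other samples. Hence $r_i(t)$ is the distance from $x_i$ to that span.

Let $\partial_j$ denote differentiation with respect to $t_j$. From
$\partial_jU=\dot x_j\eps_j^\top$ and
$\partial_jK=-K(\eps_j\dot x_j^\top U+U^\top\dot x_j\eps_j^\top)K$ we get
\[
  \partial_ju_i=K_{ij}\,\Pi^\perp\dot x_j-\Lambda_{ij}u_j,
  \qquad
  \partial_i\log\det G(t)=2\Lambda_{ii}.
\]
It follows that
\begin{align}
  \partial_jK_{ii}&=-2\Lambda_{ij}K_{ij},\label{eq:dK}\\
  \partial_j\partial_i\log\det G(t)
  &=2\bigl(K_{ij}W_{ij}-\Lambda_{ij}\Lambda_{ji}\bigr)
  \qquad(i\ne j).\label{eq:hessian}
\end{align}

Let $\mathcal I$ be an interval and $h>0$. An \emph{$h$-grid} is a grid
with entries in $\mathcal I$, length at most $d$ and gaps at most $h$. We
say that \emph{property $\PP(h)$ holds on $\mathcal I$} if
\begin{equation}\label{eq:property}
  \det G(t)>0\quad\text{and}\quad\det G(s,t)\ge0
\end{equation}
for all $h$-grids $s,t$ of equal length with $\|s-t\|_\infty\le h$. This
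property determines the signs of all the terms in \eqref{eq:dK} and
\eqref{eq:hessian} for $i\ne j$.

\begin{proposition}\label{prop:signs}
Suppose that $\PP(h)$ holds on $\mathcal I$, and let $t$ be an $h$-grid.
Then:
\begin{enumerate}
\item[(i)] $JKJ=BB^\top$ with $B\ge0$ upper triangular, so that $K$ is
checkerboard;
\item[(ii)] $W$ is checkerboard;
\item[(iii)] $(-1)^{i+j}(j-i)\Lambda_{ij}\ge0$ for all $i,j$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $m$ be the length of $t$.

(i) The grids $(t_p,\dots,t_{q-1})$ and $(t_{p+1},\dots,t_q)$ are
$h$-grids at distance at most $h$. Thus \eqref{eq:property} gives
\eqref{eq:adjacent}, and Lemma~\ref{lem:levinson} applies.

\medskip

(ii) If $m=d$, then $E(t)$ contains the whole trajectory and $W=0$. Let
$m<d$ and $i<j$. Choose $\tau\in(t_i,t_{i+1})$ and
$\tau'\in(t_{j-1},t_j)$, and let $s$ and $s'$ be the grids obtained by
inserting $\tau$ and $\tau'$, respectively, into $t$. Both are $h$-grids.
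They have the same first and last entries, and for $2\le k\le m$ their
$k$-th entries lie in $[t_{k-1},t_k]$. Hence $\|s-s'\|_\infty\le h$.
Moving the row of $\tau$ and the column of $\tau'$ to the last position
takes $m-i$ and $m-j+1$ transpositions. A Schur complement then gives
\[
  0\le\det G(s,s')
  =(-1)^{i+j+1}\det G(t)\,
  \langle\Pi^\perp x(\tau),\Pi^\perp x(\tau')\rangle .
\]
As $\tau\downarrow t_i$ and $\tau'\uparrow t_j$,
\[
  \frac{\Pi^\perp x(\tau)}{\tau-t_i}\to\Pi^\perp\dot x_i,
  \qquad
  \frac{\Pi^\perp x(\tau')}{t_j-\tau'}\to-\Pi^\perp\dot x_j .
\]
Therefore $(-1)^{i+j}W_{ij}\ge0$. The diagonal of $W$ is nonnegative by
definition.

\medskip

(iii) Put $\ell_i(\tau):=\langle u_i,x(\tau)\rangle$, so that
$\Pi x(\tau)=\sum_i\ell_i(\tau)x_i$ and $\Lambda_{ij}=\ell_i'(t_j)$. Let
$\tau\in(t_k,t_{k+1})$ and insert it into $t$. We claim that the
coefficients of
\[
  x(\tau)-\sum_i\ell_i(\tau)x_i
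\]
alternate along the enlarged grid. If $m<d$, they are proportional to a
column of the inverse Gram matrix of that grid, and (i) applies. If
$m=d$, they form the linear relation among $d+1$ samples. The hypotheses
of Lemma~\ref{lem:levinson} for these samples involve only grids of
length at most $d$, so they follow from \eqref{eq:property}, and the
claim holds again.

Thus, on $(t_k,t_{k+1})$, the function $\ell_i$ has sign $(-1)^{k-i}$ if
$i\le k$ and sign $(-1)^{i-k-1}$ if $i>k$. Also $\ell_i(t_j)=0$ for
$j\ne i$. For $j>i$, take $k=j-1$ and let $\tau\uparrow t_j$: the
derivative $\ell_i'(t_j)$ has sign $(-1)^{j-i}$. For $j<i$, take $k=j$
and let $\tau\downarrow t_j$: it has sign $(-1)^{i-j-1}$.
\end{proof}

These signs have quantitative consequences.

\begin{proposition}\label{prop:metric}
Suppose that \eqref{eq:omega} holds and that $\PP(h)$ holds on
$\mathcal I$. Let $s,t$ be $h$-grids of equal length. Then:
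\begin{enumerate}
\item[(i)] $\theta(E(s),E(t))\le\omega\|s-t\|_\infty$;
\item[(ii)] if $s_i=t_i$ and $|s_j-s_i|\le|t_j-t_i|$ for all $j$, then
$r_i(s)\le r_i(t)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $v:=t-s$ and $V:=\diag(v)$. Every point $s+\lambda v$,
$0\le\lambda\le1$, is an $h$-grid, and along this segment $U'=LUV$.

(i) Put $Y:=\Pi^\perp LU$, so that $Y^\top Y=W$. By
Proposition~\ref{prop:signs}, Lemma~\ref{lem:perron} applies and gives
\[
  \|\Pi^\perp U'U^+\|=\|YVU^+\|
  \le\|v\|_\infty\|\Pi^\perp L\Pi\|
  =\|v\|_\infty\|\Pi^\perp(L-\sigma I)\Pi\|
  \le\omega\|v\|_\infty .
\]
Lemma~\ref{lem:transport} concludes the argument.

(ii) By \eqref{eq:dK} and Proposition~\ref{prop:signs},
$(j-i)\,\partial_jK_{ii}\le0$. The hypothesis says that $v_i=0$ and
$(j-i)v_j\ge0$. Hence $K_{ii}$ is nonincreasing along the segment.
\end{proof}

\section{The sign rule for irregular grids}\label{sec:main}

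Set
\[
  h_*:=\frac{\pi}{2\omega}.
\]
When $h<h_*$, Proposition~\ref{prop:metric} keeps the angles in
\eqref{eq:cosines} away from $\pi/2$. So if the minors in
\eqref{eq:property} are nonnegative, they are positive with a margin, and
$h$ can be increased. Induction on the length of the grids is not
available, because the estimate for length $m$ uses minors of order
$m+1$. We therefore treat all lengths at once, first in finite dimension.

\begin{proposition}\label{prop:continuation}
Under \eqref{eq:omega}, property $\PP(h_*)$ holds on $\R$.
\end{proposition}

\begin{proof}
Assume first that $d<\infty$. It is enough to prove $\PP(h_*)$ on an
arbitrary compact interval $\mathcal I$ of positive length.

We begin by allowing nodes to coalesce. For grids $s,t$ of length
$m\le d$, put $\mathcal V(t):=\prod_{i<j}(t_j-t_i)$ and
\[
  D(s,t):=\frac{\det G(s,t)}{\mathcal V(s)\mathcal V(t)}
  =\det\bigl[\langle x[s_1,\dots,s_i],\,x[t_1,\dots,t_j]\rangle\bigr]_{i,j=1}^m ,
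\]
where $x[\,\cdots]$ denotes a divided difference. Divided differences of
a smooth function are continuous in the nodes, so $D$ extends
continuously to all pairs of nondecreasing $m$-tuples in $\mathcal I$.
For such a pair, let $\eta(s,t)$ be the largest among the gaps of $s$,
the gaps of $t$ and $\|s-t\|_\infty$. If $\eta(s,t)=0$, all nodes equal
some $\tau$. Then $D(s,t)$ is the Gram determinant of the vectors
$e^{\tau L}L^kb/k!$, $0\le k<m$, and it is positive because $m\le d$.

\medskip

\noindent\textit{Claim. Let $0<h_0\le h_*$. Suppose that $D>0$ for all
pairs, of all lengths $m\le d$, with $\eta<h_0$. Then there are constants
$\kappa_m>0$ such that}
\begin{equation}\label{eq:margin}
  D(t,t)\ge\kappa_m,\qquad D(s,t)\ge\kappa_m\cos^m(\omega h_0)
  \qquad\text{whenever }\eta(s,t)\le h_0 .
\end{equation}

The hypothesis implies $\PP(h)$ on $\mathcal I$ for every $h<h_0$. For a
tuple $w$ of length $k$, let $w^-$ be $w$ without its last entry, with
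the convention $D=1$ for empty tuples. If $w$ is a grid with gaps less
than $h_0$, then
\begin{equation}\label{eq:ratio}
  r_k(w)^2=\frac{\det G(w)}{\det G(w^-)}
  =\frac{D(w,w)}{D(w^-,w^-)}\prod_{j<k}(w_k-w_j)^2 .
\end{equation}
The nondecreasing tuples in $\mathcal I$ of length at most $d$ with gaps
at most $h_0/2$ form a compact set. On it, the quotient
$D(w,w)/D(w^-,w^-)$ is continuous and positive, hence at least some
$\kappa>0$.

Let $t$ be a grid of length $m$ in $\mathcal I$ with gaps less than
$h_0$. For $k\le m$, apply Proposition~\ref{prop:metric}(ii) to
$(t_1,\dots,t_k)$ and to the contracted grid $w_j:=(t_j+t_k)/2$,
$1\le j\le k$. Together with \eqref{eq:ratio}, this gives
\[
  r_k(t_1,\dots,t_k)^2\ge r_k(w)^2
  \ge\kappa\,4^{1-k}\prod_{j<k}(t_k-t_j)^2 .
\]
The product of the left-hand sides over $k=1,\dots,m$ is $\det G(t)$.
Hence $D(t,t)\ge\kappa_m:=\kappa^m2^{-m(m-1)}$.

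Now let $s,t$ be grids with $\eta(s,t)<h_0$. Since $D(s,t)>0$, formula
\eqref{eq:cosines} and Proposition~\ref{prop:metric}(i) give
$D(s,t)\ge\kappa_m\cos^m(\omega h_0)$.

Finally, let $(s,t)$ be any pair of nondecreasing tuples with
$\eta(s,t)\le h_0$. Choose a grid $w$ of the same length in $\mathcal I$
with gaps less than $h_0$. For $0<\lambda\le1$, the pair
$(1-\lambda)(s,t)+\lambda(w,w)$ consists of grids and has $\eta<h_0$.
Letting $\lambda\to0$ proves the claim.

\medskip

Suppose that $D\le0$ for some pair with $\eta<h_*$. There are finitely
many lengths, so by compactness there is such a pair with the smallest
value $h_0$ of $\eta$. We have $0<h_0<h_*$, and the claim applies. It
gives $D>0$ for that pair, a contradiction. Therefore the hypothesis of
the claim holds with $h_0=h_*$, and \eqref{eq:margin} yields $\PP(h_*)$.

\medskip

Let now $d=\infty$. Let $L_N$ be the compression of $L$ to the span of
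$b,\dots,L^{N-1}b$. It satisfies \eqref{eq:omega}, and $L_N^kb=L^kb$ for
$k<N$. Hence the trajectory $e^{\tau L_N}b$ spans a space of dimension
$N$, and comparing power series shows that it converges to $x(\tau)$ as
$N\to\infty$. The inequality $\det G(s,t)\ge0$ follows from the
finite-dimensional case.

It remains to see that $G(t)$ is nonsingular. Otherwise $\varphi(L)b=0$
for a nonzero function $\varphi(z)=\sum_jc_je^{t_jz}$ with real $c_j$.
Write $\varphi=p\psi$, where $p$ is a real polynomial and $\psi$ is
entire and has no zeros in $|z|\le\|L\|$. Then $\psi(L)$ is invertible,
so $p(L)b=0$. This contradicts $d=\infty$.
\end{proof}

We call a grid \emph{admissible} if its length is at most $d$ and its
gaps are at most $h_*$. Combining the three propositions gives the main
result.

\begin{theorem}\label{thm:main}
Let $L$ be a bounded operator on a real Hilbert space satisfying
\eqref{eq:omega}, and let $x(\tau)=e^{\tau L}b$. Let $s,t$ be grids of
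length $m\le d$ with gaps at most $\pi/(2\omega)$, and put
$\delta:=\|s-t\|_\infty$. Then:
\begin{enumerate}
\item[(a)] $G(t)$ is nonsingular and $G(t)^{-1}$ is checkerboard. More
precisely, $JG(t)^{-1}J=BB^\top$ with $B\ge0$ upper triangular.
\item[(b)] $\theta(E(s),E(t))\le\omega\delta$.
\item[(c)] If $\delta\le\pi/(2\omega)$, then
$\det G(s,t)\ge\cos^m(\omega\delta)\sqrt{\det G(s)\det G(t)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:continuation}, $\PP(h_*)$ holds. Part (a) is
then Proposition~\ref{prop:signs}(i), and part (b) is
Proposition~\ref{prop:metric}(i). In part (c), the determinant is
nonnegative by \eqref{eq:property}, and its size follows from (b) and
\eqref{eq:cosines}.
\end{proof}

\subsection{Optimality of the constants}

Consider the rotation $x(\tau)=(\cos\omega\tau,\sin\omega\tau)^\top$. For
two nodes at distance $h$, the off-diagonal entry of $G$ is
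$\cos\omega h$. Thus (a) fails for $h_*<h<2h_*$. For one node and
$\delta\le h_*$, equality holds in (b) and (c).

Part (b) also needs a restriction on the gaps. Take
$x(\tau)=(\zeta,\cos\omega\tau,\sin\omega\tau)^\top$ with $\zeta>0$, and
the grid $(-a,a)$ with $0<\omega a<\pi$. Its samples span the plane
generated by $(0,0,1)^\top$ and $(\zeta,\cos\omega a,0)^\top$. At
$a=h_*$, where the gap is $2h_*$, this plane turns at the rate
$\omega/\zeta$, which is arbitrarily large. We do not claim that $h_*$ is
the largest gap for which (b) holds.

\section{A new class of matrices $A$}\label{sec:lyap}

Let $C\in\R^{n\times n}$, $n\ge2$, be a Hurwitz companion matrix, with
ones on the superdiagonal and the coefficients in the last row. Then
$\eps_1^\top C^{j-1}=\eps_j^\top$ for $j\le n$, and $(C,\eps_n)$ is
controllable. We use the Gramian normalization of
\cite{Ferrante-duality,WCC}. Let $\Gamma\succ0$ solve
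$C\Gamma+\Gamma C^\top=-\eps_n\eps_n^\top$, and define
\[
  S:=\Gamma^{-1/2}C\,\Gamma^{1/2},
  \qquad
  \nu(C):=\min_{\sigma\in\R}\|S-\sigma I\|>0 .
\]
In terms of the eigenvalues $\lambda_j$ of $C$, one has the simple bound
\begin{equation}\label{eq:nu-bound}
  \nu(C)\le\max_j|\Im\lambda_j|+\sqrt2\,|\tr C| .
\end{equation}
Indeed, a complex Schur form $\hat S$ of $S$ satisfies
$\hat S+\hat S^*=-\gamma\gamma^*$ for a vector $\gamma$ with
$\|\gamma\|^2=2|\tr C|$. Hence $\Re\lambda_j=-|\gamma_j|^2/2$, and
$\hat S_{jk}=-\gamma_j\bar\gamma_k$ for $j<k$. The Frobenius norm of
$\hat S-\mathrm i\diag(\Im\lambda_j)$ is therefore at most
$\|\gamma\|^2/\sqrt2$.

For a grid $t$ of length $n$, let $T$ be the matrix with rows
\begin{equation}\label{eq:T}
  \eps_j^\top T:=(-1)^{j-1}\eps_1^\top e^{t_jC},\qquad j=1,\dots,n .
\end{equation}
If $\dot z=Cz$ and $y=\eps_1^\top z$, the entries of $Tz(\tau)$ are the
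signed output samples $(-1)^{j-1}y(\tau+t_j)$.

\begin{theorem}\label{thm:lyap}
Let $C$ be a real Hurwitz companion matrix of order $n\ge2$, and let $t$
be a grid of length $n$ with gaps at most $\pi/(2\nu(C))$. Then $T$ is
nonsingular, and $A:=TCT^{-1}$ has the following properties.
\begin{enumerate}
\item[(a)] For every $R\succeq0$, the solution of $A^\top X+XA=-R$ is
$X=BB^\top$ with $B\ge0$ upper triangular. In particular, $X$ is
completely positive and entrywise nonnegative.
\item[(b)] For every copositive $Q$, the solution of $AP+PA^\top=-Q$ is
positive semidefinite.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\nu:=\nu(C)$, and let $\sigma$ attain the minimum in its
definition. Then
\begin{equation}\label{eq:gamma-ineq}
  (C-\sigma I)\Gamma(C-\sigma I)^\top\preceq\nu^2\Gamma .
\end{equation}
We first show that the same bound holds for every $\Sigma\succ0$ with
$C\Sigma+\Sigma C^\top\preceq0$. Write
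$C\Sigma+\Sigma C^\top=-\sum_kq_kq_k^\top$. By controllability,
$q_k=p_k(C)\eps_n$ for real polynomials $p_k$. By uniqueness of the
Lyapunov solution,
\[
  \Sigma=\sum_kp_k(C)\,\Gamma\,p_k(C)^\top .
\]
Since $p_k(C)$ commutes with $C$, inequality \eqref{eq:gamma-ineq} holds
with $\Sigma$ in place of $\Gamma$.

Consequently, $L:=\Sigma^{1/2}C^\top\Sigma^{-1/2}$ satisfies
\eqref{eq:omega} with $\omega=\nu$. For $b:=\Sigma^{1/2}\eps_1$ we have
$L^{j-1}b=\Sigma^{1/2}\eps_j$, so that $d=n$. Moreover
\[
  G(t)=\bigl[\eps_1^\top e^{t_iC}\,\Sigma\,e^{t_jC^\top}\eps_1\bigr]_{i,j=1}^n
  =JT\Sigma T^\top J .
\]
Taking $\Sigma=\Gamma$, Theorem~\ref{thm:main}(a) shows that $T$ is
nonsingular.

Let $R\succ0$. Then $X\succ0$, and
$AX^{-1}+X^{-1}A^\top=-X^{-1}RX^{-1}$. Hence we may take
$\Sigma:=T^{-1}X^{-1}T^{-\top}$, and Theorem~\ref{thm:main}(a) gives
$X=JG(t)^{-1}J=BB^\top$. For $R\succeq0$, apply this to $R+I/k$ and let
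$k\to\infty$. The factors are bounded because $\tr(BB^\top)=\tr X$, so a
subsequence of them converges. This proves (a).

For (b) we use the duality of \cite{Ferrante-duality}. Given $v\in\R^n$,
let $X=BB^\top$ correspond to $R=vv^\top$. Then
\[
  v^\top Pv=-\tr\bigl((A^\top X+XA)P\bigr)=\tr(XQ)
  =\sum_{k=1}^n(B\eps_k)^\top Q\,(B\eps_k)\ge0 .
  \qedhere
\]
\end{proof}

The constant $\pi/2$ cannot be increased here either. Let $C$ be the
companion matrix of $z^2+2\zeta z+1$, and take the grid $(0,h)$ with
$\pi/2<h<\pi$. Since $C+C^\top\preceq0$, the matrix $X=(TT^\top)^{-1}$
solves \eqref{eq:lyap} for some $R\succeq0$. As $\zeta\downarrow0$, the
bound \eqref{eq:nu-bound} tends to $1$, while $X_{12}$ tends to
$\cos h/\sin^2h<0$.

\subsection{Comparison with nonnegative changes of basis}

The class found in \cite{Ferrante-duality} consists of the matrices
$H^{-1}CH$ with $H\ge0$ nonsingular. We check that it does not contain
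all the realizations of Theorem~\ref{thm:lyap}.

Let $C_\zeta$ be the companion matrix of $((z+\zeta)^2+1)^2$. Let
$A_\zeta$ be its realization on the grid $(0,h,2h,3h)$ with
$h:=\pi/(2+12\zeta)$. By \eqref{eq:nu-bound}, Theorem~\ref{thm:lyap}
applies for every $\zeta>0$. We show that $A_\zeta$ lies outside that
class for all small $\zeta>0$.

Consider first $\zeta=0$, and put $C:=C_0$, $Z:=-e^{\pi C/2}$ and
$N:=I+C^2$. Then $N\ne0$ and $N^2=0$. Comparing the values and the first
derivatives at $\pm\mathrm i$ of the corresponding scalar functions gives
\[
  NC=-NZ,\qquad N=\frac2\pi\,Z(I+Z^2).
\]
Thus $Z$ has minimal polynomial $(1+z^2)^2$, and $I,Z,Z^2,Z^3$ is a basis
of the algebra of real polynomials in $C$. The rows of $T$ are
$\eps_1^\top Z^{j-1}$. Hence $T$ is nonsingular at $\zeta=0$ as well, and
$A_\zeta\to A_0$.

Suppose that $A_\zeta=H_\zeta^{-1}C_\zeta H_\zeta$ with $H_\zeta\ge0$
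along a sequence $\zeta\to0$. The rows of $H_\zeta$ have the form
$w_\zeta^\top A_\zeta^k$, $0\le k\le3$. Normalizing $w_\zeta$ and passing
to a limit, we find $w\ne0$ with $w^\top A_0^k\ge0$ for $0\le k\le3$. Let
$F:=\sum_jw_jZ^{j-1}$. Since $w^\top A_0^kT=\eps_1^\top FC^k$, the
elements $F,FC,FC^2,FC^3$ have nonnegative coordinates in the basis
above. The same is then true of
\[
  FN=(I+Z^2)(\alpha I+\beta Z)
  \quad\text{and}\quad
  FNC=(I+Z^2)(\beta I-\alpha Z),
\]
where the first equation defines $\alpha,\beta\in\R$. This forces
$\alpha=0$, so $FN$ is odd in $Z$. Since $FN=F+FC^2$ is a sum of two
nonnegative elements, $F$ is odd. But $N$ is odd too, so $FN$ is also
even. Therefore $F+FC^2=0$, whence $F=0$. This contradicts $w\ne0$.

\section{Estimation and sampling interpretations}\label{sec:interp}

\subsection{Band-limited processes: weights and jitter}

Let $y(\tau)$ be a real, zero-mean, mean-square continuous stationary
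process whose spectral measure $\mu$ is supported in $[-\omega,\omega]$.
The spectral representation identifies $y(\tau)$ with the function
$e^{\mathrm i\tau\lambda}$ in the real Hilbert space of all
$f\in L^2(\mu)$ with $f(-\lambda)=\overline{f(\lambda)}$. Thus
$y(\tau)=e^{\tau L}y(0)$, where $L$ is multiplication by
$\mathrm i\lambda$. This operator is skew-adjoint and $\|L\|\le\omega$.
The matrix $G(t)$ is the covariance of the samples, and $d$ is the number
of points in the support of $\mu$. When the support is infinite, every
grid with gaps at most $\pi/(2\omega)$ is admissible.

On an admissible grid, the best linear estimate of one sample from the
others is
\[
  \hat y(t_i)=\sum_{j\ne i}\beta_j\,y(t_j),
  \qquad \beta_j=-K_{ij}/K_{ii},
\]
and its root-mean-square error is $r_i(t)$. Theorem~\ref{thm:main}(a)
gives
\[
  (-1)^{|i-j|-1}\beta_j\ge0 .
\]
The two adjacent samples receive nonnegative weights, the next two
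receive nonpositive weights, and so on, whatever the shape of the
spectrum. The case $i=m$ is prediction from the past.

Now let $\xi$ be any real random variable on the same probability space,
with zero mean and unit variance. Let $e(t)$ be the root-mean-square
error of its best linear estimate from the samples on $t$. Then
$\arcsin e(t)$ is the angle between $\xi$ and $E(t)$. By
Theorem~\ref{thm:main}(b) and the triangle inequality on the unit sphere,
\[
  |\arcsin e(s)-\arcsin e(t)|\le\omega\|s-t\|_\infty
\]
for admissible grids of equal length. Thus known displacements of the
sampling times do not accumulate: their effect on the attainable accuracy
is bounded in terms of the largest one.

\subsection{The choice of the sampling times}

Let $\Phi(t):=\log\det G(t)$. For a Gaussian process, $\Phi/2$ is the
entropy of the samples up to an additive constant, and maximizing it is
the maximum-entropy sampling problem. The admissible grids of a given
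length form a convex set. This set is closed under the entrywise minimum
$s\wedge t$ and the entrywise maximum $s\vee t$.

\begin{theorem}\label{thm:design}
Assume \eqref{eq:omega}, and consider the grids of a fixed length
$m\le d$ with gaps at most $\pi/(2\omega)$. On this set:
\begin{enumerate}
\item[(a)] $\Phi$ is supermodular, that is,
$\Phi(s\wedge t)+\Phi(s\vee t)\ge\Phi(s)+\Phi(t)$.
\item[(b)] If $L$ is skew-adjoint, $\Phi$ is concave.
\item[(c)] If $L$ is skew-adjoint, $r_1,\dots,r_m$ and $\Phi$ depend only
on the gaps and are nondecreasing in each of them.
\end{enumerate}
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:continuation} and~\ref{prop:signs}, we have
$K_{ij}W_{ij}\ge0$ and $\Lambda_{ij}\Lambda_{ji}\le0$ for $i\ne j$. Hence
\eqref{eq:hessian} shows that $\Phi_{ij}:=\partial_i\partial_j\Phi\ge0$
for $i\ne j$.

(a) The vectors $p:=s-s\wedge t$ and $q:=t-s\wedge t$ are nonnegative and
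have disjoint supports. The points $s\wedge t+\alpha p+\beta q$ with
$0\le\alpha,\beta\le1$ are admissible by convexity. The difference of the
two sides in (a) is the integral over this square of
$\sum_{i\ne j}p_iq_j\Phi_{ij}\ge0$.

(b) If $L$ is skew-adjoint, $G(t)$ does not change when all the nodes are
translated by the same amount. Thus the rows of the Hessian of $\Phi$ sum
to zero, and for every $v\in\R^m$
\[
  \sum_{i,j}\Phi_{ij}v_iv_j=-\sum_{i<j}\Phi_{ij}(v_i-v_j)^2\le0 .
\]

(c) Suppose that each gap of $s$ is at most the corresponding gap of $t$.
After a translation we may assume $s_i=t_i$, and
Proposition~\ref{prop:metric}(ii) gives $r_i(s)\le r_i(t)$. The statement
for $\Phi$ follows from
$\det G(t)=\prod_kr_k(t_1,\dots,t_k)^2$.
\end{proof}

For a band-limited process, part (c) compares irregular grids with
regular ones. If all gaps lie in $[h_1,h_2]$ with $0<h_1\le h_2\le h_*$,
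then each interpolation or prediction error lies between its values for
the equally spaced grids with steps $h_1$ and $h_2$. Bounds on these
errors obtained from Toeplitz theory therefore apply to irregular grids.

Parts (a) and (b) concern computation. For a general covariance matrix,
selecting a principal submatrix of given order with the largest
determinant is NP-hard \cite{KLQ}. For a band-limited process, the
maximization of $\Phi$ over the admissible grids of length $m$ in an
interval is a convex problem, so every local maximum is global. If the
times must be taken from a finite set $\mathcal T$, the map
\[
  t\mapsto\{(j,\tau):\ 1\le j\le m,\ \tau\in\mathcal T,\ \tau\le t_j\}
\]
turns $\wedge$ and $\vee$ into intersection and union. By (a), the
problem is then one of submodular minimization over a lattice of sets,
the setting of the polynomial algorithm in \cite{Schrijver}. This
reduction does not require stationarity. In both cases the gap condition
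is a constraint of the problem, and we make no claim about grids that
violate it.

\section{Conclusions}\label{sec:conclusions}

The sign rule behind the companion-matrix theorem does not require equal
spacing. It holds for the samples of any real linear trajectory with
bounded generator, as long as the gaps do not exceed $\pi/(2\omega)$ and
the number of samples does not exceed the dimension spanned. Under the
same conditions, the span of the samples is $\omega$-Lipschitz in the
sampling times. These facts give new realizations with completely
positive Lyapunov solutions. They also give band-limited processes, on
such grids, several properties known for totally positive covariances.

Two questions remain open. The first is the largest gap for which the
angle bound and the concavity hold. The second comes from the fact that
Theorem~\ref{thm:main} assumes a norm bound on $L$, while for equal
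spacing $h$ it is enough that $e^{hL}$ have a positive semidefinite
symmetric part. We do not know whether the sign rule holds on all grids
with gaps at most $h$ when $e^{\tau L}$ is only assumed to have this
property for $0\le\tau\le h$.

\end{document}
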